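# The Value of Integration in Data-Driven Optimization: Sharp Limits for All Estimate-Then-Optimize Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated estimation-optimization (IEO) is usually justified by comparison with estimate-then-optimize (ETO) based on maximum likelihood. This leaves open whether a better estimate of the distribution, still computed without seeing the cost, would do equally well. We settle the question for convex problems with smooth expected cost under local misspecification. We show that every such *decision-blind* method is, in the worst case, no better than a fixed mixture of the fitted model and the empirical distribution. This gives the exact minimax regret of the whole class. Methods that see the cost can do much better: for $d$-dimensional decisions, the largest factor they can gain is $(1/4+o(1))\sqrt d$, and IEO attains it. The factor tends to one when misspecification is very small or very large. We also give a finite-sample representation of decision-blind methods that needs no smoothness. It implies that, under total-variation misspecification, integration can gain a factor of order $n^{1/3}$ even for scalar decisions.

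## 1 Introduction

A decision maker wants to solve $\min_w\mathbb E_Q[c(w,z)]$, and has $n$ samples from $Q$ and a parametric model $\{P_\theta\}$ that may be slightly wrong. Sample average approximation (SAA) ignores the model. ETO fits it by maximum likelihood and optimizes under the fit. IEO chooses the parameter whose induced decision has the lowest empirical cost.

Lan et al. (2025) compare these methods under local misspecification and find a bias-variance tradeoff. ETO is best when misspecification is mild, SAA is best when it is severe, and there is no fixed ordering in the balanced regime between them. They observe that IEO can be the best of the three in that regime.

Such comparisons do not show that integration is needed. SAA is itself a two-stage method, since it optimizes under the empirical distribution. So is optimization under a kernel estimate, a posterior predictive distribution or a generative model. We call all these methods *decision-blind*. They are attractive because one estimate serves every downstream problem. Moreover, the winner in both the mild and the severe regime is decision-blind. Our goal is to determine whether a good enough decision-blind method makes integration unnecessary, and if not, how much integration is worth.

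Our first result is that the bias-variance tradeoff binds the entire decision-blind class. Every such method has a single number $\gamma\in[0,1]$ for which, in the worst case, it does no better than optimizing under
$$(1-\gamma)\cdot\text{fitted model}+\gamma\cdot\text{empirical distribution}.$$
The same $\gamma$ applies to all problems, all amounts of misspecification and all risk-averse criteria.

We then compare with integrated methods. Table 1 summarizes the outcome. For misspecification of size $M/\sqrt n$, the largest ratio between its last two rows is, to leading order,
$$\varphi=\frac{d\,M^2}{(M^2+\sqrt d)^2}.$$
This peaks at $\sqrt d/4$ when $M^2=\sqrt d$. We exhibit a Gaussian linear-quadratic family on which plain IEO attains the peak.

| Method | Worst-case scaled regret, minus $\rho$ |
|---|---|
| ETO | $M^2\lambda_1$ |
| SAA | $T=\lambda_1+\dots+\lambda_d$ |
| Best decision-blind method | exactly $TM^2\lambda_1/(T+M^2\lambda_1)$ |
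| Best integrated method | sum of the $M^2$ largest $\lambda_i$, up to a factor $\mathrm e$ |

*Table 1: Summary of results. Here $\rho$ is the regret of ETO under a correct model, and $\lambda_1\ge\dots\ge\lambda_d$ measure the extra variance of SAA.*

Finally, we show that the mixture structure holds in a suitable form at every sample size and for arbitrary costs, including those of linear and integer programs.

### 1.1 Related Works

**Data-Driven Stochastic Optimization.** Elmachtoub and Grigas (2022) develop the integrated approach for linear costs. Hu et al. (2022), Elmachtoub et al. (2023, 2025) and Lan et al. (2025) compare particular pipelines. We use the framework and influence functions of Lan et al., and the increasing convex order used by Lam (2021). Our lower bounds differ in applying to every estimator of the distribution.

**Plug-In Estimation.** The closest earlier result is due to Bickel and Ritov (2003). They show that a rate-optimal density estimator cannot also estimate the means of all bounded functions efficiently. Cai et al. (2007) and Derumigny and Schmidt-Hieber (2023) prove related tradeoffs. The conflict between low-rank and high-rank losses behind our results is thus known in other settings. What is new here is the identification of the optimal decision-blind methods, their exact regret, and the sharp gap to integrated methods.

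Omniprediction (Gopalan et al., 2022) asks a similar question for supervised learning against a hypothesis class. There, serving many losses is nearly free for binary labels (Okoroafor et al., 2025) but not for multiclass labels (Rivkin et al., 2026).

**Local Misspecification and Shrinkage.** Bickel (1984), Bonhomme and Weidner (2022), Armstrong et al. (2025) and Andrews et al. (2026) derive optimal procedures for a given target. These are integrated methods in our terminology. Mixing a model with the empirical distribution is an old idea (Ferguson, 1973). Our symmetrization follows Stein (1956) and Beran (1996). Theorem 2 is an application of classical Gaussian theory (Pinsker, 1980; Donoho et al., 1990; Cavalier and Tsybakov, 2002). Theorem 5 parallels the representation of exchangeable increments by Kallenberg (1973).

## 2 Settings and Methodologies

### 2.1 Data-Driven Stochastic Optimization

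**Notations.** We fix $\theta_0$ and write $P=P_{\theta_0}$. We write $Qf$ for $\int f\,dQ$ and $\mathbb P_n$ for the empirical distribution. The Euclidean norm is $|\cdot|$, with $|x|_V^2=x^\top Vx$, and the $L^2(P)$ norm is $\|\cdot\|$. Moments of functions of $z$ are taken under $P$ unless stated otherwise.

**Assumption 1 (Model).** The space $L^2(P)$ is infinite-dimensional. For $\theta$ near $\theta_0$,
$$dP_\theta/dP=1+(\theta-\theta_0)^\top s+o(|\theta-\theta_0|)\quad\text{in }L^2(P).$$
The Fisher information is invertible, and we parametrize so that $\mathbb E[ss^\top]=I$. The maximum likelihood estimator satisfies $\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb P_ns+o_P(1)$.

This holds for regular exponential families with infinite support. It is assumed in Theorems 1–3.

**Definition 1 (Problem).** A *problem* is a cost $c(w,z)$ that is convex in $w\in\mathbb R^d$ and lies in $L^2(P)$ for each $w$, such that:

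1. $\mathbb E\,c(w,z)$ has a minimizer $w_0$, where it has a second-order expansion with Hessian $V\succ0$;
2. $c(\cdot,z)$ has a gradient $\nabla c(z)$ at $w_0$ for $P$-almost every $z$.

Its *profile* is the triple $(V,\Sigma,\operatorname{var}\nabla c)$, where $\Sigma=\mathbb E[\nabla c\,s^\top]$.

The newsvendor problem with Gaussian demand is an example. The influence functions of SAA and ETO are $\mathrm{IF}^{\rm SAA}=-V^{-1}\nabla c$ and $\mathrm{IF}^{\rm ETO}=-V^{-1}\Sigma s$. Define
$$\rho=\tfrac12\mathbb E|\mathrm{IF}^{\rm ETO}|_V^2,\qquad \Lambda=\tfrac12V^{1/2}\operatorname{var}(\mathrm{IF}^{\rm SAA}-\mathrm{IF}^{\rm ETO})V^{1/2}.$$
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Lambda$, and let $T$ be their sum. These quantities depend only on the profile.

### 2.2 Two Classes of Data-Driven Methods

*Decision-blind methods.* Such a method maps the sample to a probability distribution $\hat Q_n$, possibly at random, without using $c$. On problem $c$ it returns a minimizer of $\mathbb E_{\hat Q_n}c(w,z)$. Its regret is infinite if this expectation is not finite or has no minimizer. The estimate need not belong to the model.

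*The mixture $\mathrm{MIX}_\gamma$.* This is the decision-blind method with $\hat Q_n=(1-\gamma)P_{\hat\theta}+\gamma\mathbb P_n$. It is ETO for $\gamma=0$ and SAA for $\gamma=1$.

*Integrated methods.* Such a method is any map from the cost and the sample to a decision. IEO, which minimizes $\mathbb P_nc(w_\theta,\cdot)$ over the model-optimal decisions $w_\theta$, is an example.

Methods in both classes may depend on the model, on $\theta_0$ and on the bound $M$ introduced next.

### 2.3 Local Misspecification

For $u\in L^2(P)$ with mean zero, the $n$ observations are drawn independently from
$$dQ_{n,u}\propto\big(1+\tanh(u/\sqrt n)\big)\,dP .$$
This is the balanced regime of Lan et al. (2025). The part of $u$ in the span of $s$ only moves the parameter, and we leave it unrestricted. The orthogonal part $u^\perp$ is the misspecification. We bound it by $\|u^\perp\|\le M$, so that $M\to0$ and $M\to\infty$ play the roles of the mild and severe regimes.

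We call $(c,u)$ an *instance*. The regret is $R(w)=Q_{n,u}c(w,\cdot)-\inf_{w'}Q_{n,u}c(w',\cdot)$. For a nondecreasing convex $\ell:[0,\infty)\to[0,\infty)$, the asymptotic risk is
$$\mathcal R_\ell(\hat w;c,u)=\sup_{K<\infty}\limsup_{n\to\infty}\mathbb E\min\{K,\ell(nR(\hat w))\}.$$
We drop the subscript when $\ell(x)=x$. The asymptotic bias of ETO is $b=\mathbb E[u(\mathrm{IF}^{\rm ETO}-\mathrm{IF}^{\rm SAA})]$.

**Definition 2 (Twins).** An instance $(c',u')$ is a *twin* of $(c,u)$ if it has the same profile, has bias $\pm b$, and satisfies $\|u'^\perp\|\le\|u^\perp\|$.

**Definition 3 (Minimax Regrets).** Consider the supremum of $\mathcal R(\hat w;c',u')$ over problems $c'$ with the profile of $c$ and over $\|u'^\perp\|\le M$. Its infimum over decision-blind methods is $r^{\rm blind}(c,M)$. Its infimum over integrated methods is $r^{\rm int}(c,M)$.

In Definition 3 the decision-blind method may be tuned to both $M$ and the profile. It is only denied the cost function itself.

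## 3 Main Results

All proofs are in the appendix. By Lemma 1 there, the scaled regret $nR$ of $\mathrm{MIX}_\gamma$ converges in law to
$$\mathbb G^\gamma(c,u)=\tfrac12\big|Z^\gamma+(1-\gamma)b\big|_V^2,\qquad Z^\gamma\sim\mathcal N\big(0,\operatorname{var}((1-\gamma)\mathrm{IF}^{\rm ETO}+\gamma\,\mathrm{IF}^{\rm SAA})\big).$$
This law is the same on an instance and on all its twins. Its worst-case mean is
$$\sup_{\|u^\perp\|\le M}\mathbb E\,\mathbb G^\gamma(c,u)=\rho+\gamma^2T+(1-\gamma)^2M^2\lambda_1.\tag{1}$$

### 3.1 Decision-Blind Methods

**Theorem 1 (Universality of the Tradeoff).** *For every decision-blind method $\hat w$ there is a number $\gamma\in[0,1]$ with the following property. For every instance $(c,u)$, in every dimension, and every nondecreasing convex $\ell$,*
$$\sup_{(c',u')\text{ twin of }(c,u)}\mathcal R_\ell(\hat w;c',u')\ \ge\ \mathbb E\,\ell\big(\mathbb G^\gamma(c,u)\big).$$
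*The method $\mathrm{MIX}_\gamma$ attains equality.*

No regularity is assumed of the method. The hard twins are also not tailored to it, since the proof draws them at random. The mechanism is that a decision-blind method does not know which features of the data matter. On average it must give the same weight to noise in those features as to evidence against the model.

Combining Theorem 1 with (1) gives the following.

**Corollary 1 (Exact Decision-Blind Regret).**

1. *For every $c$ and $M$, with the convention $0/0=0$,*
$$r^{\rm blind}(c,M)=\rho+\frac{TM^2\lambda_1}{T+M^2\lambda_1}.$$
*This is attained by $\mathrm{MIX}_\gamma$ with $\gamma=M^2\lambda_1/(T+M^2\lambda_1)$.*
2. *Suppose the risk of a decision-blind method is at most a fixed multiple of that of SAA on all instances. Then, for every profile, its worst-case risk at $M=0$ is at least $\rho+T$, the risk of SAA.*

Part 2 holds because (1) is unbounded in $M$ unless $\gamma=1$, whenever $\lambda_1>0$.

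By part 1, no decision-blind method improves on the better of ETO and SAA by more than a factor of two in the worst case. By part 2, a decision-blind method that is safe under all misspecification cannot be guaranteed any benefit from a correct model.

### 3.2 Integrated Methods

Set $\lambda_i=0$ for $i>d$. For $m\ge0$ and $k=\lfloor m\rfloor$, define
$$T(m)=\lambda_1+\dots+\lambda_k+(m-k)\lambda_{k+1}.$$

**Theorem 2 (Integrated Regret).** *For every $c$ and $M$,*
$$\rho+\mathrm e^{-1}T(M^2)\le r^{\rm int}(c,M)\le\rho+T(M^2).$$
*Moreover, there is an integrated method that uses the profile but not $M$, and satisfies on every instance*
$$\mathcal R(\hat w;c,u)\le\rho+\min\big\{6\lambda_1+2T(\|u^\perp\|^2),\ 2T\big\}.$$

The function $T(m)$ is concave. Its tangent at zero, $m\lambda_1$, describes ETO, and its tangent at infinity, $T$, describes SAA. Up to constants, decision-blind methods are confined to these two tangents, while integrated methods follow the curve.

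Integrated methods also escape part 2 of Corollary 1. Take $\lambda_1=\dots=\lambda_d=\rho$. The adaptive method of Theorem 2 is never more than twice as bad as SAA, and has risk at most $7\rho$ under a correct model. A decision-blind method with the first property has worst-case risk at least $(d+1)\rho$ there.

### 3.3 The Value of Integration

For $M>0$, define
$$\Pi(d,M)=\sup_c\frac{r^{\rm blind}(c,M)}{r^{\rm int}(c,M)},$$
where the supremum is over $d$-dimensional problems with $\rho+T>0$.

**Theorem 3 (Sharp Value of Integration).** *Let $\varphi=dM^2/(M^2+\sqrt d)^2$. For all $d$ and $M$,*
$$\varphi\le\Pi(d,M)\le(\sqrt\varphi+4)^2.$$
*Consequently $\sup_M\Pi(d,M)=(1/4+o(1))\sqrt d$ as $d\to\infty$. In addition:*

1. *One decision-blind method gives the upper bound for all problems at once. With $\gamma=M^2/(M^2+\sqrt d)$, the worst-case risk of $\mathrm{MIX}_\gamma$ on each $d$-dimensional problem is at most $(\sqrt\varphi+4)^2$ times that of any method on that problem.*
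2. *We have $1\le\Pi(d,M)\le\min\{\exp(M^2),\,1+10d/M^2\}$.*

By part 2, the value of integration disappears as $M\to0$ and as $M\to\infty$. It can only be seen between the two classical regimes.

The next theorem shows that IEO realizes the full value, at finite sample size and in an elementary family. Let $z=(z_0,z')\in\mathbb R\times\mathbb R^d$ have law $\mathcal N(\mu,I)$. The model asserts $\mu=(\theta,0)$, while the truth satisfies only $|\mu'|\le t$. Fix $\lambda\ge1$. For a unit vector $v\in\mathbb R^d$, let
$$c_v(w,z)=|w-F_vz|^2,\qquad F_vz=z'+\big((\sqrt\lambda-1)v^\top z'+z_0\big)v .$$
The decision tracks a linear target that is especially sensitive in the direction $v$.

**Theorem 4 (IEO Attains the Value).** *Let $M^2=nt^2\in(0,d/2)$. For all $v$ and $\mu$, IEO satisfies $n\mathbb ER\le\lambda+1+M^2$. Every decision-blind method satisfies*
$$\sup_{v,\mu}\ n\,\mathbb ER\ \ge\ \Big(\frac1{d-2M^2}+\frac1{\lambda M^2}\Big)^{-1}.$$
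*In particular, for $d>4$ and $\lambda=M^2=\sqrt d$, the bound for IEO is $2\sqrt d+1$ and the lower bound is at least $d/2-\sqrt d$.*

The gap is larger when measured in samples. Take $\lambda=4$. IEO guarantees expected regret $2t^2$ once $n\ge5/t^2$, while every decision-blind method needs $n\ge d/(6t^2)$.

### 3.4 Finite Samples and Arbitrary Costs

We now drop smoothness and fix $n$. Suppose $P$ is nonatomic, and for each $m$ fix a partition of the sample space into $m$ cells of equal $P$-mass. Let $\nu$ and $\nu'$ be distributions on a finite set of scenarios, with $\nu$ of full support. They represent the model and the truth.

Label the cells independently according to $\nu$, and let $L(z)$ be the label of the cell containing $z$. Draw the sample from
$$Q_L=\sum_y\nu'(y)\,P(\,\cdot\mid L=y),$$
with $Q_L=P$ if some label is missing. For any cost of the form $c(w,L(z))$ and any feasible set, a decision-blind method acts only through the scenario probabilities $\hat Q_n\circ L^{-1}$.

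**Theorem 5 (Finite-Sample Representation).** *For every decision-blind method and every $n$, there are random weights $W_1,\dots,W_n,W'_1,W'_2,\ldots\ge0$ with sum at most one, and a subsequence of $m$, with the following property. For all $\nu$ and $\nu'$, along the subsequence, $\hat Q_n\circ L^{-1}$ converges in law to*
$$\sum_{i\le n}W_i\delta_{y_i}+\sum_jW'_j\delta_{y'_j}+\Big(1-\sum_iW_i-\sum_jW'_j\Big)\nu.\tag{2}$$
*Here $y_i\sim\nu'$ and $y'_j\sim\nu$ are independent of each other and of the weights.*

Thus, on a randomly labeled problem, every decision-blind method is a weighted mixture of real data, synthetic data from the model, and the model itself. The weights are independent of the scenarios observed.

This lets us treat other kinds of misspecification. Let $\mathcal Q_t$ be the set of distributions within total variation $t\in(0,1]$ of some $P_\theta$. For scalar costs $(w-f(z))^2$, with $f$ bounded and nonconstant, define
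$$\Pi_n^{\rm TV}(t)=\inf_{\hat Q_n}\sup_f\frac{\sup_{Q\in\mathcal Q_t}\mathbb E(\hat Q_nf-Qf)^2}{\inf_{\hat w}\sup_{Q\in\mathcal Q_t}\mathbb E(\hat w-Qf)^2}.$$

**Theorem 6 (A Gap in Rates).** *Let the model be any family of nonatomic distributions that is totally bounded in total variation. For a universal constant $C$,*
$$\Big(2\sqrt n\,t+\frac1{\sqrt{nt}}\Big)^{-2}\le\Pi_n^{\rm TV}(t)\le C\Big(1+\frac1{nt^2}\Big).$$
*Hence, for $t=n^{-\alpha}$ with $1/2\le\alpha\le2/3$, the value of integration is of exact order $n^{2\alpha-1}$.*

These values of $\alpha$ lie in the balanced and mild regimes. When misspecification may concentrate on rare events, integration therefore matters even below the noise level.

## 4 Numerical Illustration

Table 2 evaluates the worst-case value of $n\mathbb ER$ in the family of Theorem 4, with $\lambda=M^2=\sqrt d$. The entries come from closed forms, not simulation. The values for ETO and SAA are $1+\lambda M^2$ and $d+\lambda$.

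| $d$ | ETO | SAA | Any decision-blind method | IEO |
|---|---|---|---|---|
| 100 | 101 | 110 | at least 44 | 21 |
| 900 | 901 | 930 | at least 434 | 61 |
| 10,000 | 10,001 | 10,100 | at least 4,949 | 201 |

*Table 2: Worst-case scaled regret in the Gaussian linear-quadratic family.*

## 5 Conclusions and Discussions

The tradeoff between ETO and SAA found by Lan et al. (2025) is a property of all methods that separate estimation from optimization. Better distribution estimates cannot remove it, and integration improves on it by a factor of up to about $\sqrt d/4$. The gain is largest when a few directions of the decision are sensitive to misspecification and many others mainly collect noise.

Our lower bounds are worst-case statements over rich families of costs. Some richness is necessary, because an estimate built for one known problem is decision-blind in name only. The value of integration for a prescribed family of costs remains open, as does the extension of the exact theory to contextual policies.

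## A Additional Technical Details

We use four standard facts.

**(F1)** Suppose convex random functions equal $\frac12x^\top Vx+U_n^\top x+o_P(1)$ at each $x$, with $V\succ0$ and $U_n$ tight. Then their minimizers equal $-V^{-1}U_n+o_P(1)$ (Pollard, 1991; Hjort and Pollard, 1993).

**(F2)** The laws $Q_{n,u}^{\otimes n}$ and $P^{\otimes n}$ are mutually contiguous. If $(\sqrt n\,\mathbb P_nu,X_n)$ converges in law to $(W,X)$ under $P^{\otimes n}$, then under $Q_{n,u}^{\otimes n}$ it converges to the same law tilted by $\exp(W-\|u\|^2/2)$ (van der Vaart, 1998, Theorem 6.6, Lemma 25.14 and Example 25.16).

**(F3)** Let $a$ have a compactly supported $C^1$ density $\pi$, and let $Y\mid a\sim\mathcal N(a,I)$. Then $\mathbb E\operatorname{var}(a_i\mid Y)\ge1/(1+\mathbb E(\partial_i\log\pi)^2)$ (Gill and Levit, 1995).

**(F4)** Let $Y\sim\mathcal N(a,I_k)$. Take $g(y)=(1-(k-2)/|y|^2)_+y$ for $k\ge3$, and $g(y)=y$ for $k\le2$. Then $\mathbb E|g(Y)-a|^2\le\min\{k,2+|a|^2\}$ (see Donoho and Johnstone, 1995).

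**Coordinates.** Put $J=(V/2)^{1/2}$. The function $\mathrm{IF}^{\rm ETO}$ is the projection of $\mathrm{IF}^{\rm SAA}$ onto the span of $s$. We can therefore write
$$J\,\mathrm{IF}^{\rm ETO}=Bs,\qquad J\,\mathrm{IF}^{\rm SAA}=Bs+Ae,\qquad A^\top A=\operatorname{diag}(\lambda_1,\dots,\lambda_d),$$
where $e=(e_1,\dots,e_d)$ is orthonormal, has mean zero and is orthogonal to $s$. Then $\rho=\operatorname{tr}BB^\top$.

For a direction $u$, put $h=\mathbb E[us]$ and $a=\mathbb E[ue]$. Then $|a|\le\|u^\perp\|$ and $Jb=-Aa$. Throughout, $\xi_0$ and $\xi$ are independent standard normal vectors.

**Lemma 1 (Local Expansions).** *For a decision $\hat w$, let $\hat x_n=\sqrt nJ(\hat w-w_0)$.*

1. *If $\hat x_n$ is tight, then $nR(\hat w)=|\hat x_n-Bh-Aa|^2+o_P(1)$. If $nR(\hat w)$ is tight, so is $\hat x_n$.*
2. *For $\mathrm{MIX}_\gamma$, we have $\hat x_n=\sqrt n\,\mathbb P_n(Bs+\gamma Ae)+o_P(1)$.*

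*Proof.* Let $\Delta_n(x,z)=\sqrt n\{c(w_0+x/\sqrt n,z)-c(w_0,z)\}$. By convexity it lies between $c(w_0,z)-c(w_0-x,z)$ and $c(w_0+x,z)-c(w_0,z)$. Dominated convergence gives $\Delta_n\to x^\top\nabla c$ in $L^2(P)$. Also $\sqrt nP\Delta_n\to\frac12x^\top Vx$, so $P\nabla c=0$.

Since $\sqrt n(dQ_{n,u}/dP-1)\to u$ in $L^2(P)$, and by Assumption 1 and Chebyshev's inequality,
$$\begin{aligned}\sqrt n(Q_{n,u}-P)\Delta_n&\to x^\top\mathbb E[u\nabla c],\\ \sqrt n(P_{\hat\theta}-P)\Delta_n&=x^\top\Sigma\sqrt n\,\mathbb P_ns+o_P(1),\\ \sqrt n(\mathbb P_n-P)\Delta_n&=x^\top\sqrt n\,\mathbb P_n\nabla c+o_P(1).\end{aligned}$$
By the first line, the convex functions $\sqrt nQ_{n,u}\Delta_n$ converge to a strictly convex quadratic. The convergence is locally uniform and the minima converge. Hence $nR(w_0+x/\sqrt n)\to|Jx-Bh-Aa|^2$ locally uniformly, which with convexity gives part 1. The other two lines and (F1) give part 2. ∎

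By (F2), $\sqrt n\,\mathbb P_n(s,e)$ converges in law to $(h+\xi_0,a+\xi)$. Thus, in law,
$$\mathbb G^\gamma(c,u)=|B\xi_0+\gamma A\xi-(1-\gamma)Aa|^2.\tag{3}$$
This proves (1), with the supremum attained at $u=Me_1$.

**Lemma 2 (Bayes Bound).** *Let $\pi$ be a prior on $\{a\in\mathbb R^d:|a|\le M\}$. For every problem and every method,*
$$\sup_{\|u^\perp\|\le M}\mathcal R(\hat w;c,u)\ge\rho+\sum_i\lambda_i\,\mathbb E\operatorname{var}(a_i\mid a+\xi).$$

*Proof.* We may assume the left side is finite, so $\hat x_n$ is tight. Pass to a subsequence along which $(\sqrt n\,\mathbb P_n(s,e),\hat x_n)$ converges under $P^{\otimes n}$ to $(S,Y,\hat x)$.

Take $u=h^\top s+a^\top e$. By (F2), in the limit $(S,Y)\sim\mathcal N((h,a),I)$, and the law of $\hat x$ given $(S,Y)$ does not depend on $(h,a)$. By Lemma 1, the risk is at least $\mathbb E|\hat x-Bh-Aa|^2$.

Average over independent $h\sim\mathcal N(0,\tau I)$ and $a\sim\pi$. The average is at least the expected posterior variance of $Bh+Aa$, which is $\rho\tau/(1+\tau)+\sum_i\lambda_i\mathbb E\operatorname{var}(a_i\mid Y)$. Let $\tau\to\infty$. ∎

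**Lemma 3 (Two Priors).**

1. *If the scalar $a$ is uniform on $\{\pm\sqrt\tau\}$, then $\mathbb E\operatorname{var}(a\mid a+\xi)\ge\tau\exp(-\tau)$.*
2. *The ball of radius $r$ in $\mathbb R^k$ carries a prior with $\mathbb E\operatorname{var}(a_i\mid a+\xi)\ge1/(1+j_k/r^2)$ for all $i$, where $j_k=(\sqrt{k+2}+\sqrt2)^2\le10k$.*

*Proof.* In part 1, the posterior variance is $\tau/\cosh^2(\sqrt\tau y)$. The marginal of $y$ has density $\exp(-\tau/2)\cosh(\sqrt\tau y)$ with respect to $\mathcal N(0,1)$. By Jensen's inequality, the expected posterior variance is
$$\tau\exp(-\tau/2)\,\mathbb E[1/\cosh(\sqrt\tau\xi)]\ge\tau\exp(-\tau).$$

In part 2, take $\pi\propto(1-|a|^2/r^2)_+^\beta$ with $\beta>1$. Then $x=|a|^2/r^2$ has law $\mathrm{Beta}(k/2,\beta+1)$, and
$$\mathbb E(\partial_i\log\pi)^2=\frac{4\beta^2}{kr^2}\,\mathbb E\frac{x}{(1-x)^2}=\frac{\beta(k+2\beta)}{(\beta-1)r^2}.$$
For $\beta=1+\sqrt{(k+2)/2}$ this equals $j_k/r^2$. Apply (F3). ∎

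## B Proofs

### Proof of Theorem 1

Fix bounded orthonormal functions $\psi_1,\psi_2,\dots$ orthogonal to $1$ and $s$. They exist because the bounded functions form an infinite-dimensional subspace of $L^2(P)$. For each $N$, put $\psi=(\psi_1,\dots,\psi_N)$ and
$$S_n=\sqrt n\,\mathbb P_ns,\qquad Y_n=\sqrt n\,\mathbb P_n\psi,\qquad D_n=\sqrt n\,\hat Q_n\psi .$$

**Step 1: the choice of $\gamma$.** If $D_n$ fails to be tight under $P^{\otimes n}$ for some $N$, set $\gamma=0$.

Otherwise, choose a subsequence along which $(S_n,Y_n,D_n)$ converges in law to some $(S,Y,D)$ for every $N$. Let $\bar{\mathbb P}$ be the law under which $S\sim\mathcal N(0,(N+1)I)$ and $Y\sim\mathcal N(0,I_N)$ are independent, and $D$ has its limiting conditional law given $(S,Y)$. Define
$$\Gamma_0=\frac{D^\top Y}{|Y|^2},\qquad \Gamma=\min\{1,\max\{0,\Gamma_0\}\},\qquad G_N=\big\{\big||Y|^2-N\big|\le N^{2/3}\big\}.$$
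Then $\bar{\mathbb P}(G_N)\to1$. Let $\gamma_N=\bar{\mathbb E}[\Gamma\mid G_N]$, and let $\gamma$ be a limit point of $\gamma_N$. It depends only on the method.

**Step 2: a family of twins.** Fix $(c,u)$, with coordinates $J,B,A,a$, and a nonconstant $\ell$. Let $\bar R$ be the supremum in the theorem. We may assume $\bar R<\infty$.

For an $N\times d$ matrix $U$ with $U^\top U=I$, a sign $\sigma$ and a vector $h$, put
$$c_U(w,z)=|Jw|^2-2(Jw)^\top\big(Bs(z)+AU^\top\psi(z)\big),\qquad u'=h^\top s+\sigma(Ua)^\top\psi .$$
The problem $c_U$ has Hessian $V$ and satisfies $J\,\mathrm{IF}^{\rm SAA}=Bs+AU^\top\psi$, so it has the profile of $c$. The bias is $\sigma b$, and $\|u'^\perp\|=|a|$. Hence $(c_U,u')$ is a twin.

Let $\beta_n=\sqrt n\,\hat Q_n(Bs)$. On $c_U$, the decision-blind decision satisfies exactly
$$\sqrt nJ\hat w=\beta_n+AU^\top D_n,$$
and neither $\beta_n$ nor $D_n$ depends on $U$. Since $\bar R<\infty$, this vector is defined with probability tending to one and is tight. By contiguity, this also holds under $P^{\otimes n}$.

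Comparing $U$ with $-U$ shows that $\beta_n$ and $AU^\top D_n$ are both tight. If $A\ne0$, varying $U$ shows that $D_n$ is tight for every $N$, so we are in the second case of Step 1. If $A=0$, neither the decision nor (3) involves $D_n$ or $\gamma$, and the argument below applies with $D_n$ replaced by $0$.

Fix $N>d$, and pass to a further subsequence along which $(S_n,Y_n,D_n,\beta_n)$ converges. This does not change $\gamma_N$. Extend $\bar{\mathbb P}$ to $\beta$ through its limiting conditional law. Let $\Phi(x)=\ell(|x|^2)$, which is continuous, convex and even. By (F2),
$$\bar R\ge\mathbb E\,\Phi\big(\beta-Bh+A(U^\top D-\sigma a)\big).\tag{4}$$
Here $(S,Y)\sim\mathcal N((h,\sigma Ua),I)$, and the law of $(D,\beta)$ given $(S,Y)$ does not depend on $(h,\sigma,U)$.

Now average (4) over independent $h\sim\mathcal N(0,NI)$, uniform $\sigma$ and uniform $U$. With $\kappa^2=N/(N+1)$, we have $h=\kappa^2S-\kappa\xi_0$, where $\xi_0$ is standard normal and independent of $(S,Y,D,\beta,\sigma,U)$. Put $\beta'=\beta-\kappa^2BS$.

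**Step 3: reflection.** Let $\eta=U^\top Y$. Given all the other variables, $U$ has density proportional to $\exp(\sigma a^\top U^\top Y)$ with respect to the uniform law. The orthogonal matrix $O=2YY^\top/|Y|^2-I$ fixes $Y$, so replacing $U$ by $OU$ preserves the joint law. The average of $U^\top D$ and $(OU)^\top D$ is $\Gamma_0\eta$. Convexity gives
$$\bar R\ge\mathbb E\,\Phi\big(\beta'+\kappa B\xi_0+A(\Gamma_0\eta-\sigma a)\big).\tag{5}$$

**Step 4: decoupling.** Given $\sigma$, we have $\eta\sim\mathcal N(\sigma a,I_d)$, and $|Y|^2-|\eta|^2$ is an independent $\chi^2_{N-d}$ variable. Rotating $U$ and $Y$ together shows that $Y/|Y|$ is uniform and independent of $(\eta,|Y|)$.

Write $x=|Y|^2$, $r=|\eta|^2$, and $q_k$ for the $\chi^2_k$ density. The density of $(Y,\eta)$ with respect to $\mathcal N(0,I_N)\otimes\mathcal N(\sigma a,I_d)$ is therefore
$$\frac{q_{N-d}(x-r)}{q_N(x)}=C_N\Big(\frac Nx\Big)^{d/2}\Big(1-\frac rx\Big)^{(N-d)/2-1}\exp(r/2),\qquad r<x,$$
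where $C_N\to1$ by Stirling's formula. For fixed $K$, this tends to $1$ uniformly on $G_N\cap\{|\eta-\sigma a|\le K\}$.

Restrict (5) to this event and change to the product law, under which $\xi=\eta-\sigma a$ is independent of everything else. We obtain
$$\bar R\ge(1-o(1))\,\bar{\mathbb E}\big[\mathbf 1_{G_N}H(\beta',\Gamma_0,1-\Gamma_0)\big],$$
where
$$H(p,x,y)=\mathbb E\big[\Phi(p+\kappa B\xi_0+xA\xi-y\sigma Aa)\,\mathbf 1\{|\xi|\le K\}\big].$$

**Step 5: convexity.** The function $H$ is convex. It is even in each of its three arguments, because $\xi_0$, $\xi$ and $\sigma$ are independent and symmetric and $\Phi$ is even. Hence $H(p,x,y)\ge H(0,x,y)$, and the latter is nondecreasing in $|x|$ and $|y|$. It follows that
$$H(\beta',\Gamma_0,1-\Gamma_0)\ge H(0,\Gamma,1-\Gamma).$$
Jensen's inequality, conditionally on $G_N$, gives
$$\bar R\ge(1-o(1))\,\bar{\mathbb P}(G_N)\,H(0,\gamma_N,1-\gamma_N).$$
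Let $N\to\infty$ along a sequence with $\gamma_N\to\gamma$, and then let $K\to\infty$. By Fatou's lemma and (3), $\bar R\ge\mathbb E\,\ell(\mathbb G^\gamma(c,u))$.

Equality for $\mathrm{MIX}_\gamma$ follows from Lemma 1. ∎

### Proof of Theorem 2

Note that
$$T(m)=\max\Big\{\sum_i\lambda_i\tau_i:\ 0\le\tau_i\le1,\ \sum_i\tau_i\le m\Big\}.\tag{6}$$
For the lower bound, take a maximizer with $m=M^2$, and apply Lemmas 2 and 3 with independent $a_i=\pm\sqrt{\tau_i}$.

For the upper bounds, discard the coordinates of $e$ with $\lambda_i=0$, so that $A$ has a left inverse $A^+$. Let $\hat Y=\sqrt nA^+J(\hat w^{\rm SAA}-\hat w^{\rm ETO})$. For a continuous map $g$, define
$$\hat w=\hat w^{\rm ETO}+J^{-1}Ag(\hat Y)/\sqrt n .$$
By Lemma 1, its risk is $\rho+\sum_i\lambda_i\mathbb E(g_i(a+\xi)-a_i)^2$.

*Known $M$.* Let $k=\lfloor M^2\rfloor$ and $g_i(y)=(1-\sqrt{\lambda_{k+1}/\lambda_i})_+y_i$. The variance term is
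$$\sum_{i\le k}\big(\sqrt{\lambda_i}-\sqrt{\lambda_{k+1}}\big)^2\le\sum_{i\le k}(\lambda_i-\lambda_{k+1}).$$
The bias term is at most $\lambda_{k+1}M^2$. These two bounds add up to $T(M^2)$.

*Unknown $M$.* Apply (F4) separately on each nonempty block $I_j=\{i:2^{j-1}<\lambda_i\le2^j\}$. Let $\bar\lambda_j$ be the largest eigenvalue in $I_j$. The risk is at most
$$\rho+\sum_j\bar\lambda_j\min\{|I_j|,\,2+|a_{I_j}|^2\}.$$
We have $\bar\lambda_j\le2\lambda_i$ for $i\in I_j$, so the sum is at most $2T$. We also have $\sum_j\bar\lambda_j\le3\lambda_1$. Using (6) with $\tau_i=\min\{1,|a_{I_j}|^2/|I_j|\}$ for $i\in I_j$, the sum is at most $6\lambda_1+2T(|a|^2)$. ∎

### Proof of Theorem 3

Write $m=M^2$.

*Lower bound.* Take a cost of the form $c_U$ with $B=0$ and eigenvalues $(\sqrt d,1,\dots,1)$. Then $\rho=0$ and $T\ge d$. Corollary 1 and Theorem 2 give
$$r^{\rm blind}\ge\frac{dm}{\sqrt d+m},\qquad r^{\rm int}\le T(m)\le\sqrt d+m .$$
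The ratio is at least $\varphi$.

*Upper bound and part 1.* For $\gamma=m/(m+\sqrt d)$,
$$(1-\gamma)^2m=\frac{\gamma^2d}m=\varphi\le\frac{\sqrt d}4,\qquad \frac{\gamma^2+\varphi}m=\frac{m+d}{(m+\sqrt d)^2}\le1 .$$
By (1), the worst-case risk of $\mathrm{MIX}_\gamma$ is
$$\rho+(\gamma^2+\varphi)\lambda_1+\gamma^2(T-\lambda_1).$$

Let $\epsilon=2/(3+\sqrt\varphi)$. Give $a_1$ and $(a_2,\dots,a_d)$ independent priors from part 2 of Lemma 3, with squared radii $\epsilon m$ and $(1-\epsilon)m$. We have $j_1\le10$ and $j_{d-1}\le d+7\sqrt d$. By Lemma 2, every method has worst-case risk at least
$$\rho+\frac{\lambda_1}{1+10/(\epsilon m)}+\frac{T-\lambda_1}{1+(d+7\sqrt d)/((1-\epsilon)m)}.$$

Compare the two expressions term by term. The ratio of the coefficients of $\lambda_1$ is at most
$$1+\varphi+10/\epsilon=\varphi+5\sqrt\varphi+16 .$$
The ratio of the coefficients of $T-\lambda_1$ is at most
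$$1+\Big(\varphi+\frac74\Big)\Big(1+\frac2{1+\sqrt\varphi}\Big)\le\varphi+2\sqrt\varphi+7 .$$
Both are at most $(\sqrt\varphi+4)^2$. Since $\varphi=\sqrt d/4$ at $m=\sqrt d$, the claim about $\sup_M\Pi$ follows.

*Part 2.* Decision-blind methods are special integrated methods, so $\Pi\ge1$. Comparing ETO with Lemma 2 for the prior $a=(\pm M,0,\dots,0)$ gives $\Pi\le\exp(m)$. Comparing SAA with Lemma 2 for the prior of Lemma 3 on the whole ball gives $\Pi\le1+10d/m$. ∎

### Proof of Theorem 4

The regret is $R(w)=|w-F_v\mu|^2$, and $w_\theta=\theta v$. IEO therefore returns $vv^\top F_v\bar z$, where $\bar z$ is the sample mean. Since $v^\top F_vz=\sqrt\lambda\,v^\top z'+z_0$, its expected regret is
$$\frac{\lambda+1}n+|(I-vv^\top)\mu'|^2\le\frac{\lambda+1}n+t^2 .$$

Now take a decision-blind method with finite worst-case regret. The vectors $F_vz$ and $F_{-v}z$ determine $z$ linearly, so $\hat Q_n$ has a mean $\hat\mu$ almost surely. The decision on $c_v$ is $F_v\hat\mu$. Write $\sqrt n\hat\mu=(D_0,D)$.

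Draw $v$ uniformly, let $\mu=(0,tv)$, and use $c_v$ or $c_{-v}$ with equal probability. The cross term with $D_0$ cancels, so the average of $nR$ is at least
$$\mathbb E|D-Mv|^2+(\lambda-1)\,\mathbb E(v^\top D-M)^2.\tag{7}$$

The posterior density of $v$ is proportional to $\exp(Mv^\top Y)$, where $Y=\sqrt n\,\bar z'$. Under the uniform law, $\mathbb Ev_1^{2j+2}=\frac{2j+1}{d+2j}\mathbb Ev_1^{2j}$. Comparing power series gives
$$\mathbb E[v_1\exp(xv_1)]\le\frac xd\,\mathbb E\exp(xv_1)\qquad(x\ge0).$$
Hence $|\mathbb E[v\mid\text{data}]|\le M|Y|/d$. Also $\mathbb E|Y|^2=d+M^2$.

Define $\gamma\in\mathbb R$ by $\mathbb E[v^\top D]=\gamma M$. The Cauchy–Schwarz inequality gives
$$\mathbb E|D|^2\ge\frac{\gamma^2d^2}{d+M^2}\ge\gamma^2(d-M^2).$$
With Jensen's inequality for its second term, (7) is at least
$$\gamma^2(d-2M^2)+(1-\gamma)^2\lambda M^2.$$
Minimizing over $\gamma$ gives the bound. ∎

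### Proof of Theorem 5

First draw the sample from $P^{\otimes n}$, independently of $L$. With probability tending to one as $m\to\infty$, the observations lie in distinct cells. Let $W_i$ be the $\hat Q_n$-mass of the cell of $z_i$. Let $W'_1\ge W'_2\ge\cdots$ be the masses of the other cells, padded with zeros.

By compactness of $[0,1]^{\mathbb N}$, the weights converge in law along a subsequence, and the limit has sum at most one. Neither the subsequence nor the limit depends on $\nu$ or $\nu'$.

Given the sample and $\hat Q_n$, the labels $y_i$ and $y'_j$ of these cells are independent with law $\nu$, and
$$\hat Q_n\circ L^{-1}=\nu+\sum_iW_i(\delta_{y_i}-\nu)+\sum_jW'_j(\delta_{y'_j}-\nu).$$
The sum of the terms with $j>k$ has second moment at most $\mathbb E\sum_{j>k}W_j'^2\le1/k$. This holds for every $m$ and also for the limit weights. Hence $(y_1,\dots,y_n,\hat Q_n\circ L^{-1})$ converges jointly, with limit (2) in the case $\nu'=\nu$.

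Drawing the sample from $Q_L$ instead multiplies the joint law by $\prod_i\nu'(y_i)/P(L=y_i)$ when all labels occur. By the law of large numbers, this likelihood ratio converges jointly to $\prod_i\nu'(y_i)/\nu(y_i)$, which has mean one. By Le Cam's third lemma, the limit law is tilted by this product. The tilt changes the law of each $y_i$ to $\nu'$ and changes nothing else. ∎

### Proof of Theorem 6

*Lower bound.* Fix $P$ in the model. For each $m$, take a finite $1/m$-net of the model containing $P$. By Lyapunov's convexity theorem, there is a partition into $m$ cells, each of mass $1/m$ under every member of the net. Then $|P_\theta(E)-P(E)|\le1/m$ for every $\theta$ and every union $E$ of cells.

Take a decision-blind method whose ratio is at most $\Pi$ for all $f$. Apply Theorem 5 with labels in $\{0,1\}$, $\nu=\mathrm{Ber}(p)$, $\nu'=\mathrm{Ber}(q)$ and $f=L$. Let $\gamma=\mathbb E\sum_iW_i$.

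Given $y_1,\dots,y_n$, the limit of $\hat Q_nf$ has mean $\sum_i(\mathbb EW_i)y_i+(1-\gamma)p$. By Jensen's inequality and $\sum_i(\mathbb EW_i)^2\ge\gamma^2/n$,
$$\lim_m\mathbb E(\hat Q_nf-Q_Lf)^2\ge(1-\gamma)^2(q-p)^2+\frac{\gamma^2q(1-q)}n.\tag{8}$$
If $|q-p|<t$, then $Q_L\in\mathcal Q_t$ with probability tending to one. We use (8) twice.

- Take $p=q=1/2$. The constant decision $Pf$ has regret at most $(t+1/m)^2$ on $\mathcal Q_t$. Hence $\gamma^2/(4n)\le\Pi t^2$.
- Take $0<p<q=t$. SAA has expected regret at most $(Pf+1/m+t)/n$ on $\mathcal Q_t$. Hence $(1-\gamma)^2(t-p)^2\le\Pi(p+t)/n$. Now let $p\to0$.

Thus $\gamma\le2\sqrt n\,t\sqrt\Pi$ and $1-\gamma\le\sqrt{\Pi/(nt)}$. Adding these gives the lower bound.

*Upper bound.* We show that SAA attains it. Fix $f$ and $Q\in\mathcal Q_t$, with $Q$ within $t$ of $P_\theta$. Let $\omega=\sup f-\inf f$, and let $\zeta$ be uniform on two points at which $f$ differs by at least $\omega/2$. The distribution
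$$Q_0=\tfrac{3-t}4P_\theta+\tfrac14Q+\tfrac t4\zeta$$
is within $t/2$ of $P_\theta$. The variance $\sigma^2$ of $f$ under $Q_0$ satisfies $\sigma^2\ge\frac14\operatorname{var}_Qf$ and $\sigma^2\ge t\omega^2/64$.

Let $\epsilon=\frac18\min\{t,n^{-1/2}\}$ and $dQ_1=(1+\epsilon(f-Q_0f)/\sigma)\,dQ_0$. Since $\epsilon\omega/\sigma\le1$, this is a probability distribution. It is within $\epsilon/2$ of $Q_0$, so it lies in $\mathcal Q_t$. Moreover,
$$\chi^2(Q_1\|Q_0)=\epsilon^2\le\frac1{64n},\qquad Q_1f-Q_0f=\epsilon\sigma .$$
By Le Cam's two-point bound, the minimax regret for $f$ is at least a universal constant times $\epsilon^2\sigma^2$. It is therefore at least a universal constant times $\min\{t^2,1/n\}\operatorname{var}_Qf$. The expected regret of SAA under $Q$ is $\operatorname{var}_Qf/n$, and the upper bound follows. ∎
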